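\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tm}{t_{\rm mix}}

\begin{document}
\title{Optimal Sample Complexity for Two Timescale\\ Value-based Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Temporal difference learning with gradient correction (TDC) and Greedy-GQ are two timescale methods that minimize a projected Bellman error $J$. For nonlinear TDC and Greedy-GQ, $J$ is nonconvex and the goal is a point with $\E\|\nabla J\|^2\le\epsilon$. Xu and Liang reached this goal with $\cO(\epsilon^{-2})$ Markovian samples, and the best rate known from variance reduction is $\epsilon^{-3/2}$. We show that the optimal sample complexity of both problems is $\Theta(\tm\epsilon^{-1})$, where $\tm$ is the mixing time. For Greedy-GQ, a constant stepsize algorithm attains this rate with a replay buffer. It comes within a polylogarithmic factor online, using each sample once and $\cO(d)$ memory. For nonlinear TDC, whose parameter space is unbounded, the same algorithm with replay loses one logarithmic factor, and a look-ahead algorithm removes that factor with $\cO(\epsilon^{-3/2-\zeta})$ operations for any $\zeta>0$. None of the sample bounds depends on the size of the state space.
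\end{abstract}

\section{Introduction}

Gradient-based temporal difference methods stabilize reinforcement learning (RL) with function approximation by descending a projected Bellman error. The gradient of this error involves a product of expectations, so these methods run on two timescales: a fast variable tracks one factor while a slow variable updates the value function. Xu and Liang \cite{XL} analyzed three such methods with constant stepsizes and Markovian mini-batches. Their sample complexities are all a batch size of order $\epsilon^{-1}$ times the number of iterations. We ask whether the second factor is needed.

For policy evaluation with linear TDC \cite{Sutton}, that factor is $\log(1/\epsilon)$. Diminishing stepsizes are known to avoid it \cite{Kaledin}. The iterates travel only a bounded distance, which suggests a different way to pay for samples.
\begin{itemize}
\item \emph{Our first aim is a constant stepsize algorithm whose sample cost is governed by the \textbf{length of its path}.}
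\end{itemize}

For nonlinear TDC \cite{Maei09}, the factor is $\epsilon^{-1}$, giving $\cO(\epsilon^{-2})$ samples. Variance reduction improves this to $\cO(\epsilon^{-3/2})$ for i.i.d.\ data \cite{Qiu}, which is optimal for generic nonconvex problems \cite{Arjevani}. That lower bound, however, needs a dimension that grows with $1/\epsilon$. In TDC, features of norm at most $C_\phi$ are assumed to have second moment at least $\lambda I$, which already forces $d\le C_\phi^2/\lambda$.
\begin{itemize}
\item \emph{Our second aim is the \textbf{exact order} of the sample complexity of nonlinear TDC under Markovian sampling, with no added assumption.}
\end{itemize}

For policy optimization with Greedy-GQ \cite{Maei10}, the best bound we know of is still $\cO(\epsilon^{-2})$ \cite{XL,Ma,WZZ22}.
\begin{itemize}
\item \emph{Our third aim is the optimal rate for Greedy-GQ, and nearly that rate \textbf{without storing samples}.}
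\end{itemize}

\subsection{Our Contributions}

The table lists sample complexities. Our bounds each carry one further factor $\tm$.
\begin{center}
\begin{tabular}{lllll}
\hline
& \cite{XL} & Best other bound & Ours, online & Ours, stored samples\\ \hline
Linear TDC & $\epsilon^{-1}\log\frac1\epsilon$ & $\epsilon^{-1}$ \cite{Kaledin} & $\epsilon^{-1}$ & \\
Nonlinear TDC & $\epsilon^{-2}$ & $\epsilon^{-3/2}$ (i.i.d.) \cite{Qiu} & $\epsilon^{-3/2}\log\frac1\epsilon$ & $\epsilon^{-1}$\\
Greedy-GQ & $\epsilon^{-2}$ & $\epsilon^{-2}$ \cite{Ma} & $\epsilon^{-1}\log^{d+3}\frac1\epsilon$ & $\epsilon^{-1}$\\ \hline
\end{tabular}
\end{center}

For linear TDC, we remove the logarithm in \cite{XL} while keeping constant stepsizes. The order $\epsilon^{-1}$ is not new, and this case serves to introduce the algorithm.

For nonlinear TDC, we prove the bound $\cO(\tm\epsilon^{-1})$. The algorithm also needs fewer operations, in order of $\epsilon$, than that of \cite{XL}.

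For Greedy-GQ, we prove that descent paths have polylogarithmic length, uniformly over MDPs. This takes an online algorithm below the $\epsilon^{-3/2}$ barrier. With replay we obtain $\cO(\tm\epsilon^{-1})$.

Finally, we give matching lower bounds for both nonconvex problems, and show that the non-singularity condition for Greedy-GQ is necessary to improve on $\epsilon^{-2}$.

\subsection{Related Work}

All rates below are converted to the squared gradient norm.

\textbf{Nonlinear TDC and Greedy-GQ.} The first finite-time bound for Greedy-GQ is due to \cite{WZ20}. Single-sample versions of nonlinear TDC and Greedy-GQ need $\tilde\cO(\epsilon^{-2})$ samples \cite{WZZ21,WZZ22}, and an SVRG version of Greedy-GQ needs $\cO(\epsilon^{-2})$ \cite{Ma}. The empirical objective of a fixed data set is treated in \cite{Wai}. Our descent lemma follows the tracking error analysis of \cite{XL}.

\textbf{Variance reduction and sample reuse.} Our recursive estimator is that of SARAH and SPIDER \cite{Nguyen,Fang}. Batch sizes that depend on the displacement appear in \cite{Arjevani20}. For single-timescale problems with Markovian data, such estimators give the rate $\epsilon^{-3/2}$ \cite{SunWei,Peng}. Uniform convergence of gradients on bounded domains is developed in \cite{Mei,Foster}, and our replay bounds for Algorithm~\ref{alg1} apply that idea. On an unbounded domain it loses a logarithm. The selection step that helps remove it is a noisy form of Ekeland's variational principle \cite{Ekeland}, with growing penalties in the spirit of \cite{AllenZhu}.

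\textbf{Length of gradient paths.} Lemma~\ref{sard} is a form of Yomdin's quantitative Sard theorem, and combining it with polynomial approximation is also his idea \cite{Yomdin}. Our proof adapts the method of D'Acunto and Kurdyka \cite{DK}, who bound polynomial gradient trajectories. Finite length of gradient descent paths for definable functions is studied in \cite{Josz}. We are not aware of an earlier use of these tools to bound sample complexity.

\section{Markov Decision Process}

An MDP has state space $\mathcal S$, action set $\mathcal A$, reward $r(s,a,s')$ with $|r|\le r_{\max}$, and discount $\gamma\in(0,1)$. We observe one trajectory $(s_t,a_t)_{t\ge0}$ of a behavior policy $\pi_b$, started at any state. Let $\mu$ be its stationary distribution, and let $\E_\mu$ denote expectation over a stationary transition $x=(s,a,s')$.

\begin{assumption}[Geometric ergodicity]\label{mix}
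For some $\kappa\ge1$ and $\rho\in(0,1)$, the law of $s_t$ given $s_0=s$ is within total variation distance $\kappa\rho^t$ of $\mu$, for all $s$ and $t$.
\end{assumption}

Put $\tm=\lceil\log(2\kappa)/(1-\rho)\rceil$. Our algorithms keep every $\tm$-th transition, and $x_0,x_1,\dots$ denote the kept ones. The \emph{sample complexity} counts all transitions, including the discarded ones.

Each problem below has a vector $b_\theta\in\R^d$ and a feature matrix $\Sigma_\theta\in\R^{d\times d}$, with
\[
J(\theta)=b_\theta^\top\Sigma_\theta^{-1}b_\theta,\qquad w(\theta)=\Sigma_\theta^{-1}b_\theta .
\]
It also has a slow update direction $g$ and a fast one $f$. We write $z=(\theta,w)$, $H(z,x)=(g,f)$ and $\bar H(z)=\E_\mu H(z,x)$.

Throughout, $\epsilon\in(0,1/2)$. The constants $C$ and those in $\cO(\cdot)$ may depend on $d$, $r_{\max}$, $\|\theta_0\|$, the stepsizes, the softmax parameter, $\zeta$, and the constants in Assumptions~\ref{lin}--\ref{gq}. They never depend on $\epsilon,\kappa,\rho,|\mathcal S|$ or $|\mathcal A|$. As in \cite{XL}, the constants in the assumptions may be used for tuning.

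\section{Two Timescale TDC with Linear Function Approximation}

\subsection{Algorithm}

We evaluate a policy $\pi$ with the approximation $\phi(s)^\top\theta$. Let $\phi=\phi(s)$, $\phi'=\phi(s')$, $\varrho=\pi(a|s)/\pi_b(a|s)$ and $\delta=r+(\gamma\phi'-\phi)^\top\theta$. Then $b_\theta=\E_\mu[\varrho\delta\phi]$, $\Sigma_\theta=\Sigma=\E_\mu[\phi\phi^\top]$, and
\[
g=\varrho(\delta\phi-\gamma\phi'\phi^\top w),\qquad f=(\varrho\delta-\phi^\top w)\phi .
\]

Algorithm~\ref{alg1} maintains an estimate $h_t=(h_t^\theta,h_t^w)$ of $\bar H(z_t)$. A step of length $\ell$ costs about $M\ell$ samples, and the estimate is refreshed once per unit of distance. In \emph{online mode}, a draw is the next kept transition, and only $\cO(d)$ numbers are stored. In \emph{replay mode}, $x_0,\dots,x_{n-1}$ are stored and draws are independent and uniform from this buffer. The set $\cZ$ and the constant $L$ below are specified in Lemma~\ref{reg}. We always use constant stepsizes with
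\begin{equation}\label{step}
\beta\le\frac1{2L},\qquad \alpha\le\frac{\lambda\beta}{16L^2}.
\end{equation}

\begin{algorithm}[H]
\caption{Two Timescale Update with Path-length Batching}\label{alg1}
\textbf{Input:} stepsizes $\alpha,\beta$, tolerance $\eta\le1$, batch size $M\ge(\alpha\eta)^{-2}$, length budget $\Lambda$.\\
\textbf{Initialization:} $z_0=(\theta_0,0)$, $\Lambda_0=0$, and $h_0$ is the average of $H(z_0,\cdot)$ over $M$ draws.\\
For $t=0,1,\dots$:
\begin{enumerate}
\item Stop if $\|h_t\|\le\eta$.
\item Set $z_{t+1}=z_t+(\alpha h_t^\theta,\beta h_t^w)$, $\ell_t=\|z_{t+1}-z_t\|$ and $\Lambda_{t+1}=\Lambda_t+\ell_t$.
\item Stop if $z_{t+1}\notin\cZ$ or $\Lambda_{t+1}>\Lambda$.
\item If $\lfloor\Lambda_{t+1}\rfloor>\lfloor\Lambda_t\rfloor$, let $h_{t+1}$ be the average of $H(z_{t+1},\cdot)$ over $M$ draws. Otherwise let $h_{t+1}$ be $h_t$ plus the average of $H(z_{t+1},\cdot)-H(z_t,\cdot)$ over $\lceil M\ell_t\rceil$ draws.
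\end{enumerate}
\textbf{Output:} $\hat\theta=\theta_t$ for the $t$ with the smallest computed $\|h_t\|$.
\end{algorithm}

\subsection{Convergence Analysis}

\begin{assumption}[Boundedness and non-singularity]\label{lin}
We have $\|\phi\|\le1$, $\varrho\le\varrho_{\max}$ and $\Sigma\succeq\lambda I$ with $\lambda>0$. The singular values of $A=\E_\mu[\varrho\phi(\gamma\phi'-\phi)^\top]$ are at least $\lambda_1>0$.
\end{assumption}

\begin{theorem}\label{thm1}
Let Assumptions~\ref{mix} and \ref{lin} hold, and let $\theta^*$ minimize $J$. With suitable $\eta=\Theta(\sqrt\epsilon)$, $M=\Theta(1/\epsilon)$ and $\Lambda=\Theta(1)$, Algorithm~\ref{alg1} in online mode achieves $\E\|\hat\theta-\theta^*\|^2\le\epsilon$ with sample complexity $\cO(\tm/\epsilon)$.
\end{theorem}

\begin{proof}[\bf Proof Sketch of Theorem~\ref{thm1}]
\textbf{Step 1:} Between refreshes, $h_t$ is a sum of at most $3M$ terms of size $\cO(1/M)$, so its error is $\cO(M^{-1/2})$.
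\textbf{Step 2:} While $\|h_t\|$ dominates this error, the potential
\[
\Phi(z)=J(\theta)+\|w-w(\theta)\|^2
\]
decreases.
\textbf{Step 3:} Here the decrease is geometric, so the path has bounded length. Only the last step uses linearity. See Appendix~\ref{appA}.
\end{proof}

\section{Two Timescale TDC with Nonlinear Function Approximation}

\subsection{Algorithm}

Now $\pi_b=\pi$, and the value function is approximated by $\hat v(s,\theta)$. Let $\phi=\nabla\hat v(s,\theta)$, $\phi'=\nabla\hat v(s',\theta)$ and $\delta=r+\gamma\hat v(s',\theta)-\hat v(s,\theta)$. Then $b_\theta=\E_\mu[\delta\phi]$, $\Sigma_\theta=\E_\mu[\phi\phi^\top]$, and \cite{Maei09}
\[
g=\delta\phi-\gamma\phi'\phi^\top w-(\delta-\phi^\top w)\nabla^2\hat v(s,\theta)w,\qquad f=(\delta-\phi^\top w)\phi .
\]

\begin{assumption}[Smoothness and non-singularity]\label{non}
For all $s$ and $\theta\in\R^d$, we have $|\hat v|\le C_v$, $\|\nabla\hat v\|\le C_\phi$, $\|\nabla^2\hat v\|\le D_v$ and $\Sigma_\theta\succeq\lambda I$ with $\lambda>0$. The Hessian is $L_h$-Lipschitz in $\theta$.
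\end{assumption}

This is contained in Assumptions 2--4 of \cite{XL}. Algorithm~\ref{alg1} applies directly. However, it may travel a distance $\epsilon^{-1/2}$ and stop where the buffer happens to be misleading, and ruling this out costs a logarithm. Our second algorithm instead tries all plausible values of the buffer's error along short paths.

Collect the entries of $\delta\phi$, $\phi\phi^\top$, $\phi'\phi^\top$, $\delta\nabla^2\hat v$ and $\phi\otimes\nabla^2\hat v$ in a vector $Y(\theta,x)\in\R^p$, with mean $\bar Y(\theta)$. The definition of $J$ and the identity $\nabla J=-2\E_\mu g(\theta,w(\theta),x)$ give explicit formulas
\[
J(\theta)=\Psi_0(\bar Y(\theta)),\qquad \nabla J(\theta)=\Psi_1(\bar Y(\theta)).
\]
Extend $\Psi_0,\Psi_1$ to $\R^p$ by first projecting the argument: symmetrize the second block and clip its eigenvalues to $[\lambda,C_\phi^2]$, and clip the other entries to their known ranges. Then $\Psi_0\ge0$, and the maps $\Psi_0,\Psi_1,Y(\cdot,x)$ are bounded by some $L_Y\ge1$ and are $L_Y$-Lipschitz.

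Fix $\zeta\in(0,1]$ and a buffer of size $n\ge2$, and let $Y_n(\theta)$ be the buffer average of $Y(\theta,\cdot)$. Put
\[
\sigma=n^{-1/2},\quad c_0=\sqrt{\zeta/(4p\log9)},\quad N=\lceil c_0\sqrt{\log n}\rceil,\quad S=N\lceil\sqrt n\rceil,\quad \omega=C_0\sigma,
\]
where $C_0\ge1$ is chosen in Lemma~\ref{event}. A \emph{guess} is a sequence $u_1,\dots,u_N\in\omega\mathbb Z^p$ with $\|u_1\|_\infty\le N\omega$ and $\|u_{i+1}-u_i\|_\infty\le\omega$. Its \emph{path} from a point $v$ starts at $\vartheta_0=v$ and $\hat Y_0=Y_n(v)$, and has $N$ pieces of $\lceil\sqrt n\rceil$ steps. A step in piece $i$ is
\[
\vartheta_{t+1}=\vartheta_t-\frac1S\frac{\Psi_1(\hat Y_t-u_i)}{\|\Psi_1(\hat Y_t-u_i)\|},\qquad
\hat Y_{t+1}=\hat Y_t+\frac1S\sum_{x\in\mathcal B_t}\big(Y(\vartheta_{t+1},x)-Y(\vartheta_t,x)\big),
\]
where $0/0=0$ and $\mathcal B_t$ consists of $S$ uniform draws from the buffer. The draws are new for each node $v$ and are shared by all guesses at that node. The endpoints $\vartheta_S$ are the \emph{children} of $v$.

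\begin{algorithm}[H]
\caption{Look-ahead Nonlinear TDC}\label{alg2}
\begin{enumerate}
\item Store $n$ kept transitions and take $\theta_0$ as the root.
\item Grow the tree of descendants of the root to depth $N$. If $\Psi_0(Y_n(\cdot))$ is at least $N\omega$ lower at some node than at the root, make that node the root and repeat this step.
\item Let $k_0\ge1$ be the least integer with $16^{k_0}\ge N$, and let $v_{k_0+1}$ be the root. For $k=k_0,\dots,1$, let $Y^{(k)}$ be the average of $Y$ over $\lceil n/2^k\rceil$ new kept transitions. Among the nodes within distance $16^k$ of $v_{k+1}$, let $v_k$ minimize
\[
\Psi_0(Y^{(k)}(v))+5L_Y\omega\,{\rm depth}(v)+2^{1-k}\sigma\|v-v_{k+1}\| .
\]
\item Let $v^*$ be the root if $v_1$ is a leaf, and $v_1$ otherwise. Let $Y^{(0)}$ be the average of $Y$ over $n$ new kept transitions.
\end{enumerate}
\textbf{Output:} the point $\hat\theta$ on the paths from $v^*$ that minimizes $\|\Psi_1(Y^{(0)}(\theta))\|$.
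\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm2}
Let Assumptions~\ref{mix} and \ref{non} hold.
\begin{enumerate}
\item[(a)] With suitable parameters, Algorithm~\ref{alg1} achieves $\E\|\nabla J(\hat\theta)\|^2\le\epsilon$ with $\cO(\epsilon^{-3/2}\log\frac1\epsilon)$ evaluations of $H$. Its sample complexity is $\cO(\tm\epsilon^{-3/2}\log\frac1\epsilon)$ online and $\cO(\tm\epsilon^{-1}\log\frac1\epsilon)$ with replay.
\item[(b)] Algorithm~\ref{alg2} uses $\cO(n)$ kept transitions and satisfies $\E\|\nabla J(\hat\theta)\|^2\le C/n$. It therefore reaches accuracy $\epsilon$ with sample complexity
\[
\cO(\tm/\epsilon),
\]
using $\cO(\epsilon^{-3/2-\zeta})$ arithmetic operations and evaluations of $Y,\Psi_0,\Psi_1$.
\end{enumerate}
\end{theorem}

Part (b) improves Theorem 2 of \cite{XL} by a factor $\epsilon^{-1}$ and the i.i.d.\ rate of \cite{Qiu} by a factor $\epsilon^{-1/2}$. The constant in its operation count is exponential in $p$, so part (a) is the more practical result.

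\begin{proof}[\bf Proof Sketch of Theorem~\ref{thm2}(b)]
\textbf{Step 1:} The buffer's error changes by at most $\omega$ along a piece, so one guess tracks it to accuracy $\cO(\sigma)$.
\textbf{Step 2:} Hence either a node has a much better child, or one of its paths contains a point with gradient $\cO(\sigma)$.
\textbf{Step 3:} Selection on shrinking balls finds a node with no much better child. The last ball has constant radius, so no logarithm appears. See Appendix~\ref{appB}.
\end{proof}

\section{Policy Optimization: Greedy-GQ Algorithm}

Let $\mathcal A$ be finite, $\phi=\phi(s,a)$, and $\pi_\theta(a|s)\propto\exp(\tau\phi(s,a)^\top\theta)$ with $\tau>0$. Define
\[
\bar\phi_\theta(s)=\sum_a\pi_\theta(a|s)\phi(s,a),\qquad \bar V(s,\theta)=\bar\phi_\theta(s)^\top\theta,\qquad \delta=r+\gamma\bar V(s',\theta)-\phi^\top\theta .
\]
The projected Bellman error is $J$ with $b_\theta=\E_\mu[\delta\phi]$ and $\Sigma=\E_\mu[\phi\phi^\top]$. We run Algorithm~\ref{alg1} with
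\[
g=\delta\phi-\gamma\nabla\bar V(s',\theta)\,\phi^\top w,\qquad f=(\delta-\phi^\top w)\phi .
\]
As in \cite{WZ20,Ma,WZZ22}, $\nabla\bar V$ includes the derivative of $\pi_\theta$. The formula displayed in \cite{XL} omits this term, which is needed to obtain $\nabla J$.

\begin{assumption}[Non-singularity]\label{gq}
We have $\|\phi\|\le1$ and $\Sigma\succeq\lambda I$ with $\lambda>0$. For every $\theta$, the singular values of $A_\theta=\E_\mu[\phi(\gamma\bar\phi_\theta(s')-\phi)^\top]$ are at least $\lambda_1>0$.
\end{assumption}

This is Assumption 6 of \cite{XL}, in the uniform form that their proof uses. We need $\lambda_1$ only to bound a sublevel set of $J$, and we need no bound on importance weights.

\begin{theorem}\label{thm3}
Let Assumptions~\ref{mix} and \ref{gq} hold. With suitable parameters, Algorithm~\ref{alg1} achieves $\E\|\nabla J(\hat\theta)\|^2\le\epsilon$ with $\cO(\epsilon^{-1}\log^{d+3}\frac1\epsilon)$ evaluations of $H$. Its sample complexity is
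\[
\cO\Big(\frac{\tm}\epsilon\log^{d+3}\frac1\epsilon\Big)\ \text{ online},\qquad \cO\Big(\frac{\tm}\epsilon\Big)\ \text{ with replay}.
\]
\end{theorem}

The online gain is asymptotic for fixed $d$. When $d$ is large, one can instead use the budget from Theorem~\ref{thm2}(a), which is also valid here.

\begin{proof}[\bf Proof Sketch of Theorem~\ref{thm3}]
\textbf{Step 1:} The softmax is analytic in a tube that does not depend on the MDP, so $J$ is close to a polynomial of logarithmic degree.
\textbf{Step 2:} The values this polynomial takes where its gradient is $\cO(\chi)$ have measure $\tilde\cO(\chi)$.
\textbf{Step 3:} A step with gradient about $\chi$ uses up measure $\chi^2$ of these values and has length $\cO(\chi)$. Each scale $\chi$ thus contributes length $\tilde\cO(1)$. See Appendix~\ref{appC}.
\end{proof}

\section{Lower Bounds}

\begin{theorem}\label{thm4}
Consider any algorithm that observes $n\ge1$ consecutive transitions.
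\begin{enumerate}
\item[(a)] Let $\kappa=1$ and $\rho\in(0,1)$. For each of nonlinear TDC and Greedy-GQ, there is an instance satisfying our assumptions, with all other constants absolute, on which
\[
\E\|\nabla J(\hat\theta)\|^2\ge\frac1{16(1+(1-\rho)n)} .
\]
Thus $\Omega(\tm/\epsilon)$ samples are necessary for $\epsilon\le1/32$.
\item[(b)] If the condition on $A_\theta$ is dropped, there is a Greedy-GQ instance with absolute constants on which $\E\|\nabla J(\hat\theta)\|^2\ge1/(1600\sqrt n)$.
\end{enumerate}
\end{theorem}

The works \cite{Ma,WZZ22} do not impose the condition on $A_\theta$. By part (b), their rate $\epsilon^{-2}$ cannot be improved without a condition of this kind. The proof is in Appendix~\ref{appD}.

\section{Conclusion}

Finding a stationary point of the nonlinear TDC or Greedy-GQ objective takes $\Theta(\tm/\epsilon)$ Markovian samples, the same order as estimating a mean. We have not determined whether nonlinear TDC can beat $\epsilon^{-3/2}$ with $\cO(d)$ memory, or whether the exponent of the logarithm for online Greedy-GQ must grow with $d$.

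\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Convergence Analysis of Algorithm~\ref{alg1} and Linear TDC}\label{appA}

\subsection{Preliminaries}

Let $\bar s_j$ be the first state of $x_j$, and let $\mathcal F_j$ be the history up to $\bar s_j$.

\begin{lemma}\label{conc}
Let $i$ be a stopping time. For $i\le j<i+n$, let $X_j$ be a vector-valued function, determined by $\mathcal F_j$, with $\sup_x\|X_j(x)\|\le B$. Suppose the sequence $(X_j)$ consists of at most $k$ runs of identical functions. Given $\mathcal F_i$, with probability at least $1-2e^{-u^2/2}$,
\[
\max_{i\le l<i+n}\Big\|\sum_{j=i}^{l}\big(X_j(x_j)-\E_\mu X_j\big)\Big\|\le10Bu\sqrt n+8Bk .
\]
For independent draws from a fixed buffer, the same holds with the buffer average in place of $\E_\mu$ and without the term $8Bk$.
\end{lemma}
\begin{proof}
For $X$ bounded by $B$, let $U_X(s)=\sum_{l\ge0}\E[X(x_l)-\E_\mu X\mid s_0=s]$. By the choice of $\tm$, the $l$-th term has norm at most $2B\,2^{-l}$, so $\|U_X\|\le4B$. By the Markov property,
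\[
X_j(x_j)-\E_\mu X_j+U_{X_j}(\bar s_{j+1})-U_{X_j}(\bar s_j)
\]
is a martingale difference, and its norm is at most $10B$. The $U$ terms telescope to at most $8B$ in each run. A Hilbert space martingale with $n$ increments bounded by $b$ has maximal norm above $bu\sqrt n$ with probability at most $2e^{-u^2/2}$ \cite[Theorem 3.5]{Pinelis}. This gives the claim. For a buffer, take $U=0$.
\end{proof}

\begin{lemma}\label{unif}
Let $X(\cdot,x)$ be bounded and Lipschitz, with constants $C$, on a subset $D$ of a ball of radius $R$ in dimension at most $2d$. Suppose $D$ is determined before a batch of $n$ kept transitions. Let $Z$ be the supremum over $D$ of the distance between the batch average of $X$ and $\E_\mu X$. Then $(\E Z^4)^{1/2}\le C\log(2+R)/n$.
\end{lemma}
\begin{proof}
Condition on the past. By Lemma~\ref{conc}, the deviation of one function bounded by $B$ has sub-Gaussian norm at most $CB/\sqrt n$. Taking a maximum of $m$ variables multiplies a bound on this norm by at most $C\sqrt{\log(1+m)}$ \cite[Lemma 2.2.2]{VW}. Take $2^{-l}$-nets of $D$ of size at most $(1+2^{l+1}R)^{2d}$, with nearest point maps $\Pi_l$, and write
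\[
X(z,\cdot)=X(\Pi_0z,\cdot)+\sum_{l\ge0}\big(X(\Pi_{l+1}z,\cdot)-X(\Pi_lz,\cdot)\big).
\]
The $l$-th difference is bounded by $C2^{-l}$. So $Z$ has sub-Gaussian norm at most
$Cn^{-1/2}\sum_l2^{-l}\sqrt{l+\log(2+R)}\le C\sqrt{\log(2+R)/n}$.
\end{proof}

\begin{lemma}\label{reg}
For each of the three problems, there are constants $\Delta$ and $L\ge1$ and a closed convex set $\cZ=\Theta\times W$ such that:
\begin{enumerate}
\item[(i)] $\Phi(z_0)\le\Delta$, and $\cZ$ contains every point within distance $1$ of $\{\Phi\le\Delta\}$.
\item[(ii)] For $\theta\in\Theta$, we have $w(\theta)\in W$, $\lambda I\preceq\Sigma_\theta\preceq LI$, $\bar H(\theta,w(\theta))=(-\frac12\nabla J(\theta),0)$ and $\E_\mu f=-\Sigma_\theta(w-w(\theta))$.
\item[(iii)] $H(\cdot,x)$ is bounded by $L$ and $L$-Lipschitz on $\cZ$, and $\nabla J$ and $w(\cdot)$ are $L$-Lipschitz on $\Theta$.
\end{enumerate}
For linear TDC and Greedy-GQ, $\cZ$ has diameter at most $C$.
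\end{lemma}
\begin{proof}
We have $|\delta|\le\bar\delta(\theta)$, where $\bar\delta=r_{\max}+2C_v$ for nonlinear TDC and $\bar\delta=r_{\max}+2\|\theta\|$ otherwise. Since $J$ is the squared norm of a projection of the expected TD error,
$\lambda\|w(\theta)\|^2\le J(\theta)\le\bar\delta(\theta)^2$. Set $\Delta=(1+1/\lambda)\bar\delta(\theta_0)^2$.

For nonlinear TDC, take $\Theta=\R^d$. In the other two cases $\Sigma\preceq I$, so $\sqrt{J(\theta)}\ge\|b_\theta\|\ge\lambda_1\|\theta\|-r_{\max}$, and we take for $\Theta$ the ball of radius $1+(r_{\max}+\sqrt\Delta)/\lambda_1$. Let $W$ be the ball of radius $1+\sqrt\Delta+\sup_\Theta\bar\delta/\sqrt\lambda$. This gives (i) and $w(\theta)\in W$.

We have $J(\theta)=\max_w(2b_\theta^\top w-w^\top\Sigma_\theta w)$. Differentiating in $\theta$ at the maximizer $w(\theta)$, and using $\Sigma_\theta w(\theta)=b_\theta$, gives $\nabla J=-2\E_\mu g(\theta,w(\theta),x)$. The rest of (ii) is immediate.

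For (iii), $H$ is a polynomial in $w$ whose coefficients are bounded and Lipschitz on $\Theta$. For Greedy-GQ this uses Lemma~\ref{analytic}(i). Likewise $b_\theta$ and $\Sigma_\theta^{-1}$ are bounded and Lipschitz. Hence $w(\cdot)$ is Lipschitz, and by (ii) so is $\nabla J$.
\end{proof}

Write $y=\|w-w(\theta)\|$ and $G=(\|\nabla J(\theta)\|^2+4y^2)^{1/2}$. On $\cZ$, Lemma~\ref{reg} gives $\|\bar H+(\frac12\nabla J,0)\|\le Ly$ and $\lambda y\le\|\bar H\|$. Therefore
\begin{equation}\label{equiv}
\|\bar H(z)\|\le LG,\qquad \|\nabla J(\theta)\|\le(4L/\lambda)\|\bar H(z)\| .
\end{equation}
Put $c=\alpha/16$ and $K=1+7L\sqrt{\beta/(\alpha\lambda)}\ge2$.

\begin{lemma}\label{descent}
If $\Phi(z_t)\le\Delta$ and $\|h_t\|\ge K\|h_t-\bar H(z_t)\|$, then
\[
\|h_t\|\le2LG_t,\qquad \ell_t\le G_t,\qquad \Phi(z_{t+1})\le\Phi(z_t)-cG_t^2 .
\]
\end{lemma}
\begin{proof}
Let $e=\|h_t-\bar H(z_t)\|$, $a=\|\nabla J(\theta_t)\|$ and $y=y_t$. Then $(K-1)e\le\|\bar H(z_t)\|\le L\min(1,G_t)$. So $\|h_t\|\le2L\min(1,G_t)$ and $\ell_t\le\beta\|h_t\|\le\min(1,G_t)$. In particular $z_{t+1}\in\cZ$.

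We have $\|h_t^\theta+\frac12\nabla J(\theta_t)\|\le Ly+e$, so $\|h_t^\theta\|^2\le a^2/2+2(Ly+e)^2$. By smoothness and $\alpha L\le1/2$,
\[
J(\theta_{t+1})-J(\theta_t)\le-\frac\alpha2a^2+\alpha a(Ly+e)+\frac\alpha4\|h_t^\theta\|^2\le-\frac\alpha4a^2+5\alpha(L^2y^2+e^2),
\]
where we used $a(Ly+e)\le a^2/8+2(Ly+e)^2$.

Next, $y_{t+1}\le(1-\beta\lambda)y+\beta e+L\alpha\|h_t^\theta\|$. Convexity of the square and \eqref{step} give
\[
y_{t+1}^2-y^2\le-\beta\lambda y^2+\frac{2\beta}\lambda e^2+\frac\alpha8\|h_t^\theta\|^2\le-\beta\lambda y^2+\frac{2\beta}\lambda e^2+\frac\alpha{16}a^2+\frac\alpha2(L^2y^2+e^2).
\]
Add the two bounds and use $\beta\lambda\ge16\alpha L^2$ and $\lambda\le L$ to get
\[
\Phi(z_{t+1})-\Phi(z_t)\le-\frac\alpha8G_t^2+\frac{3\beta}\lambda e^2 .
\]
Since $e\le LG_t/(K-1)$, the last term is at most $3\alpha G_t^2/49\le cG_t^2$.
\end{proof}

Call $z_0,\dots,z_T$ a \emph{descent sequence} if $\Phi(z_0)\le\Delta$ and, for all $t<T$,
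\[
G_t\ge\eta/(2L),\qquad \Phi(z_{t+1})\le\Phi(z_t)-cG_t^2 .
\]
Call $\Lambda$ \emph{admissible} if $\sum_{t<T}G_t\le\Lambda$ for every descent sequence. Since $\sum_{t<T}G_t^2\le\Delta/c$, the budget $2L\Delta/(c\eta)$ is always admissible.

\begin{lemma}\label{master}
Algorithm~\ref{alg1} makes at most $3M(\Lambda+1)$ draws. If $\Lambda$ is admissible and $R=\min(\Lambda,{\rm diam}\,\cZ)$, then
\[
\E\|\nabla J(\hat\theta)\|^2\le C\Big(\eta^2+\frac{\log(2+\Lambda)}M+\frac{\log(2+R)}n\Big),
\]
where the last term is present only in replay mode.
\end{lemma}
\begin{proof}
An \emph{epoch} starts at time $0$ and at each refresh, so there are at most $\Lambda+1$ epochs. Every step has $\ell_t\ge\alpha\eta\ge M^{-1/2}$, and so $\lceil M\ell_t\rceil\le2M\ell_t$. The recursive steps in an epoch have total length below $1$. An epoch therefore has at most $3M$ draws, in at most $1+\sqrt M$ batches.

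Each draw enters $h_t$ through a function of norm at most $L/M$ that is fixed before its batch. The means of these functions over the epoch telescope to $\bar H(z_t)$. Pad the epoch with zero functions and apply Lemma~\ref{conc} with $k\le3\sqrt M$. In online mode, the largest error in the epoch exceeds $L(18u+24)/\sqrt M$ with probability at most $2e^{-u^2/2}$. Let $\bar e=\max_t\|h_t-\bar H(z_t)\|$. A union bound over epochs and integration in $u$ give $\E\bar e^2\le C\log(2+\Lambda)/M$.

In replay mode, the same argument bounds the distance from $h_t$ to the buffer average of $H(z_t,\cdot)$. Lemma~\ref{unif} on $\{z\in\cZ:\|z-z_0\|\le\Lambda\}$ then adds $C\log(2+R)/n$ to the bound on $\E\bar e^2$.

Suppose every computed $h_t$ had $\|h_t\|>\eta+K\bar e$. By induction and Lemma~\ref{descent}, the iterates would form a descent sequence, with $z_{t+1}\in\cZ$ and $\Lambda_{t+1}\le\sum_{j\le t}G_j\le\Lambda$. The algorithm would never stop, which is impossible because $\ell_t\ge\alpha\eta$. Hence the output iterate has $\|\bar H\|\le\eta+(K+1)\bar e$, and \eqref{equiv} finishes the proof.
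\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}

Here $b_\theta=A(\theta-\theta^*)$ and $\nabla J=2A^\top\Sigma^{-1}b_\theta$. As $\Sigma\preceq I$,
\[
\|\nabla J(\theta)\|\ge2\lambda_1\sqrt{J(\theta)}\ge2\lambda_1^2\|\theta-\theta^*\| .
\]
Thus $\sqrt\Phi\le CG$. Along a descent sequence,
\[
G_t\le\frac{\Phi(z_t)-\Phi(z_{t+1})}{cG_t}\le C\Big(\sqrt{\Phi(z_t)}-\sqrt{\Phi(z_{t+1})}\Big),
\]
so a constant $\Lambda$ is admissible. Lemma~\ref{master} gives the theorem. \qed

\section{Convergence Analysis of Nonlinear TDC}\label{appB}

\subsection{Preliminaries}

A node has at most $(2N+1)^p3^{p(N-1)}\le9^{pN}$ children. Since $N^2\le2c_0^2\log n+2$, a tree has at most $2\cdot9^{pN^2}\le Cn^{\zeta/2}$ nodes. Each move of the root lowers $\Psi_0(Y_n(\cdot))\in[0,L_Y]$ by at least $\sigma$, so at most $L_Y\sqrt n+1$ trees are grown. Paths have length at most $1$. In total there are at most $Cn$ paths, and they lie in a fixed ball $D$ of radius $Cn$. These constants do not depend on $C_0$. Let $e(\theta)=Y_n(\theta)-\bar Y(\theta)$.

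\begin{lemma}\label{event}
If $C_0$ is a large enough constant, the following event $\mathcal E$ has probability at least $1-C/n$:
\begin{enumerate}
\item[(i)] $\|e(\theta)\|\le N\omega$ on $D$;
\item[(ii)] $\|e(\theta)-e(\theta')\|\le\omega$ for $\theta,\theta'\in D$ with $\|\theta-\theta'\|\le1/N$;
\item[(iii)] $\|\hat Y_t-Y_n(\vartheta_t)\|\le\omega$ at every step of every path.
\end{enumerate}
\end{lemma}
\begin{proof}
On the index sets in (i) and (ii), the functions $Y(\theta,\cdot)$ and $N(Y(\theta,\cdot)-Y(\theta',\cdot))$ are bounded by $L_Y$ and are $2NL_Y$-Lipschitz in the index. These sets have $1/n$-nets of size at most $(Cn^2)^{2d}$. By Lemma~\ref{conc} and a union bound, with probability at least $1-1/n$ all deviations are at most $C\sigma\sqrt{\log n}$. This is at most $N\omega$ if $C_0\ge C/c_0$, which gives (i) and (ii).

The error in (iii) is a centered sum over at most $S^2$ buffer draws of predictable functions bounded by $L_Y/S^2$. Lemma~\ref{conc} with $u=2\sqrt{\log n}$ bounds it by $20L_Y\sqrt{\log n}/S\le20L_Y\sigma/c_0$, except with probability $2n^{-2}$ per path. Take $C_0\ge20L_Y/c_0$ and sum over paths.
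\end{proof}

For a node $v$ that is not a leaf, let ${\rm gap}(v)$ be the maximum of $J(v)-J(v')$ over its children $v'$.

\begin{lemma}\label{guess}
On $\mathcal E$, some point $\theta$ on a path from $v$ has $\|\nabla J(\theta)\|\le{\rm gap}(v)+C\sigma$.
\end{lemma}
\begin{proof}
All guesses at $v$ share their draws, so the start $\vartheta^{(i)}$ of piece $i$ depends on the guess only through $u_1,\dots,u_{i-1}$. We may therefore define inductively $u_i=\omega\lfloor e(\vartheta^{(i)})/\omega\rfloor$, coordinatewise. By (i) and (ii), this is a guess. Along its $i$-th piece,
\[
\|\hat Y_t-u_i-\bar Y(\vartheta_t)\|\le\|\hat Y_t-Y_n(\vartheta_t)\|+\|e(\vartheta_t)-e(\vartheta^{(i)})\|+\|e(\vartheta^{(i)})-u_i\|\le(2+\sqrt p)\omega .
\]
So $\Psi_1(\hat Y_t-u_i)$ is within $C\sigma$ of $\nabla J(\vartheta_t)$. Its normalization then has inner product at least $\|\nabla J(\vartheta_t)\|-2C\sigma$ with that gradient. By smoothness,
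\[
J(\vartheta_{t+1})\le J(\vartheta_t)-\frac{\|\nabla J(\vartheta_t)\|-2C\sigma}S+\frac L{2S^2}.
\]
Sum over the $S$ steps and use $1/S\le\sigma$.
\end{proof}

On the final tree, define $\tilde J(v)=J(v)+5L_Y\omega\,{\rm depth}(v)$ and
\[
\Gamma_k=\max_v\big\{\tilde J(v_k)-\tilde J(v)-2^{1-k}\sigma\|v-v_k\|\big\}\ge0 .
\]

\begin{lemma}\label{select}
$\E\Gamma_1^2\le C\sigma^2$.
\end{lemma}
\begin{proof}
Let $Z_k$ be the maximum of $|\Psi_0(Y^{(k)}(v))-J(v)|$ over the nodes searched in round $k$. These nodes are determined before that round's batch, so Lemma~\ref{unif} gives $(\E Z_k^4)^{1/2}\le Ck2^k\sigma^2$.

Let $P_k(v)=\tilde J(v)+2^{1-k}\sigma\|v-v_{k+1}\|$. The triangle inequality gives $\Gamma_k\le P_k(v_k)-\min_vP_k(v)$. Every searched node $v$, including $v_{k+1}$, has $P_k(v_k)\le P_k(v)+2Z_k$. Round $k_0$ searches all nodes. For $k<k_0$, an unsearched node has $\|v-v_{k+1}\|>16^k$, so the definition of $\Gamma_{k+1}$ yields
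\[
P_k(v)\ge P_k(v_{k+1})-\Gamma_{k+1}+2^{-k}\sigma\,16^k .
\]
Hence $\Gamma_{k_0}\le2Z_{k_0}$ and $\Gamma_k\le2Z_k+(\Gamma_{k+1}-8^k\sigma)_+$. Unroll this using $(a+b)_+\le a_++b$ for $b\ge0$, and then use $(2a-b)_+\le a^2/b$ for $b>0$:
\[
\Gamma_1\le2Z_1+\sum_{k=1}^{k_0-1}(2Z_{k+1}-8^k\sigma)_+\le2Z_1+\sum_{k=1}^{k_0-1}\frac{Z_{k+1}^2}{8^k\sigma}.
\]
By Minkowski's inequality, $(\E\Gamma_1^2)^{1/2}\le C\sigma\big(1+\sum_k(k+1)4^{-k}\big)\le C\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}

For (a), apply Lemma~\ref{master} with $\eta=\Theta(\sqrt\epsilon)$, $\Lambda=2L\Delta/(c\eta)$, and $M$ and $n$ of order $\epsilon^{-1}\log(1/\epsilon)$.

For (b), work on $\mathcal E$ and let $o$ be the final root. The stopping rule and Lemma~\ref{event}(i) show that every node $v$ of the final tree satisfies
\begin{equation}\label{floor}
J(v)\ge J(o)-3L_YN\omega .
\end{equation}
If $v_1$ is not a leaf, comparing it with its children in the definition of $\Gamma_1$ gives ${\rm gap}(v_1)\le5L_Y\omega+\sigma+\Gamma_1$. If $v_1$ is a leaf, comparing it with $o$ gives
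\[
\Gamma_1\ge-3L_YN\omega+5L_YN\omega-N\sigma\ge L_YN\omega ,
\]
so ${\rm gap}(o)\le3\Gamma_1$ by \eqref{floor}. In both cases ${\rm gap}(v^*)\le3\Gamma_1+C\sigma$.

Let $Z_0$ be the supremum of $\|Y^{(0)}-\bar Y\|$ over the unit ball around $v^*$. By Lemma~\ref{guess} and the output rule, on $\mathcal E$,
\[
\|\nabla J(\hat\theta)\|\le3\Gamma_1+C\sigma+2L_YZ_0 .
\]
Off $\mathcal E$, we have $\|\nabla J(\hat\theta)\|\le L_Y$. Lemmas~\ref{unif}, \ref{event} and \ref{select} now give $\E\|\nabla J(\hat\theta)\|^2\le C/n$.

The algorithm keeps at most $3n+k_0$ transitions. It builds $\cO(n^{(1+\zeta)/2})$ paths, each at cost $\cO(n+S^2)=\cO(n\log n)$. The selection and output steps evaluate $\cO(n)$ samples at $\cO(n^{\zeta/2}S)$ points. The total is $\cO(n^{3/2+\zeta})$. \qed

\section{Convergence Analysis of Greedy-GQ}\label{appC}

\subsection{Preliminaries}

\begin{lemma}\label{analytic}
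Fix a constant $R$. On $[-R,R]^d$:
\begin{enumerate}
\item[(i)] the derivatives of $\bar V(s,\cdot)$ and $J$ of order at most two are bounded by $C$, uniformly in $s$;
\item[(ii)] for $\nu\in(0,1]$, some polynomial of degree at most $C\log(2/\nu)$ approximates $J$ within $\nu$, in both value and gradient.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta\in\mathbb C^d$ with $\|{\rm Im}\,\theta\|<1/\tau$. Each $\exp(\tau\phi(s,a)^\top\theta)$ has argument in $(-1,1)$, so its real part is at least half its modulus. Thus $\pi_\theta$ is holomorphic in this tube and $\sum_a|\pi_\theta(a|s)|\le2$. It follows that $\bar V$ and $J$ are holomorphic there, with $|\bar V|\le2\|\theta\|$ and $|J|\le(r_{\max}+3\|\theta\|)^2/\lambda$. Cauchy's estimates give (i).

Choose $c_1>0$ with $R\sqrt d\sinh c_1<1/\tau$. The function $J(R\cos t_1,\dots,R\cos t_d)$ is periodic and even in each variable. It is holomorphic and bounded by $C$ for $|{\rm Im}\,t_i|\le c_1$. Shifting contours bounds its Fourier coefficient of index $j$ by $Ce^{-c_1\|j\|_1}$. Hence
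\[
J(\theta)=\sum_{j\in\mathbb N^d}a_j\prod_iT_{j_i}(\theta_i/R),\qquad |a_j|\le Ce^{-c_1\|j\|_1},
\]
where the Chebyshev polynomials satisfy $|T_m|\le1$ and $|T_m'|\le m^2$ on $[-1,1]$. Truncating to $\|j\|_1\le k$ leaves an error of at most $Ce^{-c_1k/2}$ in value and gradient.
\end{proof}

\begin{lemma}\label{sard}
Let $P$ be a polynomial of degree at most $k\ge1$ on $\R^m$, and let $U=\{\xi:\|\xi\|<R,\ \|\nabla P(\xi)\|<\chi\}$. The Lebesgue measure of $P(U)$ is at most $2mR\chi(2k)^m$.
\end{lemma}
\begin{proof}
The polynomial $q=(R^2-\|\xi\|^2)(\chi^2-\|\nabla P\|^2)$ has degree at most $2k$, is positive on $U$, and vanishes on $\partial U$. By Sard's theorem, the smooth map
\[
U\times\R\to\R^m,\qquad(\xi,\nu)\mapsto(\nabla q-\nu\nabla P)/q
\]
has a regular value $u$. Its preimage $\mathcal C$ is a smooth one-dimensional manifold.

Let $a\in P(U)$ be a regular value of $P$. On the compact set $\bar U\cap\{P=a\}$, the function $q(\xi)e^{-u^\top\xi}$ has a positive maximum, attained in $U$. The Lagrange condition there says that $(\xi,\nu)\in\mathcal C$ for some $\nu$. So $P$ takes almost every value of $P(U)$ on $\mathcal C$. By the area formula,
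\[
|P(U)|\le\int_{\mathcal C}|dP|\le\chi\sum_{i=1}^m\int_{\mathcal C}|d\xi_i|=\chi\sum_{i=1}^m\int_{-R}^R\#\big(\mathcal C\cap\{\xi_i=t\}\big)\,dt .
\]
Almost every $t$ is a regular value of $\xi_i$ on $\mathcal C$. For such $t$, each counted point is a nonsingular solution of the square system
\[
\nabla q-\nu\nabla P-qu=0,\qquad \xi_i=t .
\]
By B\'ezout's theorem, the number of nonsingular solutions is at most the product of the degrees, which is at most $(2k)^m$.
\end{proof}

\begin{lemma}\label{length}
For Greedy-GQ, $\Lambda=C\log^{d+2}(2/\eta)$ is admissible.
\end{lemma}
\begin{proof}
Take a descent sequence. Put $F(\theta,y)=J(\theta)+y^2$ on $\R^{d+1}$ and $\xi_t=(\theta_t,y_t)$. Then $F(\xi_t)=\Phi(z_t)$ and $\|\nabla F(\xi_t)\|=G_t$. By Lemma~\ref{reg}, $\|\xi_t\|\le R-1$ for a constant $R$. Let $L'\ge1$ be a Lipschitz constant of $\nabla F$ on the ball of radius $R$, and put $c_2=\min\{c/8,1/(4L')\}$.

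Fix $\chi\in(0,1]$ and let $I=\{t<T:\chi<G_t\le2\chi\}$. By Lemma~\ref{analytic}, there is a polynomial $P$ of degree $k\le C\log(2/\chi)$ such that, on this ball,
\[
|P-F|\le c\chi^2/4,\qquad \|\nabla P-\nabla F\|\le\chi/4 .
\]
For $t\in I$, consider the segment of length $c_2\chi$ from $\xi_t$ in the direction $-\nabla F(\xi_t)$. On it, $\|\nabla P-\nabla F(\xi_t)\|\le\chi/2$. So the segment lies in $U=\{\|\xi\|<R,\ \|\nabla P\|<3\chi\}$, and $P$ decreases along it at a rate between $\chi/2$ and $3\chi$. Its image is an interval with upper endpoint $P(\xi_t)$ and length between $c_2\chi^2/2$ and $3c\chi^2/8$.

For $t<t'$ in $I$, we have $F(\xi_{t'})\le F(\xi_t)-c\chi^2$, and hence $P(\xi_{t'})\le P(\xi_t)-c\chi^2/2$. The intervals are therefore disjoint. Lemma~\ref{sard} gives $|I|\,c_2\chi^2/2\le C\chi k^{d+1}$, so
\[
\sum_{t\in I}G_t\le2\chi|I|\le C\log^{d+1}(2/\chi).
\]
Sum this over the values $\chi=1,\frac12,\frac14,\dots$ that are at least $\eta/(4L)$. The remaining steps have $G_t>2$ and contribute at most $\sum_{t<T}G_t^2\le\Delta/c$.
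\end{proof}

\subsection{Proof of Theorem~\ref{thm3}}

Apply Lemma~\ref{master} with $\eta=\Theta(\sqrt\epsilon)$, $\Lambda$ from Lemma~\ref{length}, and $M=\Theta(\epsilon^{-1}\log(2+\Lambda))$. The number of draws is at most $3M(\Lambda+1)=\cO(\epsilon^{-1}\log^{d+3}(1/\epsilon))$. In replay mode $R\le{\rm diam}\,\cZ\le C$, so a buffer of size $n=\Theta(1/\epsilon)$ suffices. \qed

\section{Proof of Theorem~\ref{thm4}}\label{appD}

We use Le Cam's two-point method. Suppose two instances differ only in their dynamics, satisfy $\|\nabla J_+\|^2+\|\nabla J_-\|^2\ge B$ everywhere, and have data laws with KL divergence at most $1/2$. By Pinsker's inequality, the laws share mass at least $1/2$. So on one of the instances $\E\|\nabla J(\hat\theta)\|^2\ge B/4$. Below, $\gamma=1/2$ and the chains start in stationarity.

\textbf{Part (a).} There is one action, and the state is $(\psi,\xi)$. At every step, $\psi$ is drawn independently and uniformly from $\{0,\frac\pi2,\pi,\frac{3\pi}2\}$. The sign $\xi$ is kept with probability $\rho$, and is otherwise redrawn with mean $m=\pm\nu$. Assumption~\ref{mix} holds with $\kappa=1$.

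Let $n'=1+(1-\rho)n$ and $\nu^2=1/(8n')$. The expected number of draws of $\xi$ is $n'$. Even if their times are revealed, the KL divergence is at most $n'\nu\log\frac{1+\nu}{1-\nu}\le4n'\nu^2=1/2$. It remains to show that we may take $B=2\nu^2$.

For Greedy-GQ, take $\phi=1$ and $r=\xi$. Then $A_\theta=-1/2$ and $J=(m-\theta/2)^2$, so $(J_+')^2+(J_-')^2=2\nu^2+\theta^2/2$.

For nonlinear TDC, take $\hat v=\cos(\theta-\psi)$ and $r=\cos\psi+\xi\sin\psi$. Then $\Sigma_\theta=1/2$ and $b_\theta=-\frac12(\sin\theta-m\cos\theta)$. Hence $J'=\frac12(1-m^2)\sin2\theta-m\cos2\theta$. Since $\nu^2\le1/8$,
\[
(J_+')^2+(J_-')^2=\tfrac12(1-\nu^2)^2\sin^22\theta+2\nu^2\cos^22\theta\ge2\nu^2 .
\]

\textbf{Part (b).} Let $\nu=(7n)^{-1/4}$ and $m=\pm\nu^2$. States are $(\xi_1,\xi_2)\in\{\pm1\}^2$, actions are $a=\pm1$, and
\[
\phi(s,a)=\tfrac16(3\xi_1+2a,\ \xi_2),\qquad r=\xi_1 .
\]
The behavior policy plays $a=-\xi_1$. The next sign $\xi_1'$ has mean $\frac23((1-\nu)\xi_1+m\xi_2)$, and $\xi_2'$ is independent and uniform. These means lie in $[-\frac23,\frac23]$, so Assumption~\ref{mix} holds with $\kappa=1$ and $\rho=2/3$. The stationary law is uniform, and $\Sigma=I/36$. Bounding KL by $\chi^2$-divergence, each transition contributes at most $(4\nu^2/3)^2/(5/9)=3.2\nu^4$, so the total is below $1/2$.

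Put $\vartheta=\theta/6$. Then $\bar V(s',\theta)=3\xi_1'\vartheta_1+\xi_2'\vartheta_2+2\vartheta_1\tanh(2\tau\vartheta_1)$. The last term does not affect $b_\theta$, because $\E_\mu\phi=0$. With $u=m\vartheta_1-\vartheta_2$, we obtain
\[
J=(1-\nu\vartheta_1)^2+u^2,\qquad 3\nabla_\theta J=\big(-\nu(1-\nu\vartheta_1)+mu,\ -u\big).
\]
Suppose $\|3\nabla J_\pm\|<\nu/4$ for both signs. Then $|u_\pm|<\nu/4$, and $u_+-u_-=2\nu^2\vartheta_1$ gives $|\nu\vartheta_1|<1/4$. The first coordinate then has absolute value at least $3\nu/4-\nu^3/4\ge\nu/2$, a contradiction. So we may take $B=\nu^2/144$, and $B/4\ge1/(1600\sqrt n)$. \qed

\end{document}
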